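# S-Estimators with Full Efficiency in Every Dimension, and the Optimal Rate at the Normal Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Croux, Dehon and Yadine showed that, in dimension $p\ge2$, an S-estimator with a prescribed breakdown point can have asymptotic efficiency arbitrarily close to one. We let the loss function depend on the sample size $n$ and determine how close to one the finite-sample efficiency can be. Fix the dimension and the breakdown constraint, and consider location and scatter jointly at the normal model. The smallest loss of efficiency over all bounded, continuous, nondecreasing loss functions has exact order $1/n$ for $p=1$, $(\log\log n)^2/\log n$ for $p=2$, and $(\log n)^{1+p/2}n^{1-p/2}$ for $p\ge3$. Explicit smooth losses attain these rates together with the maximal finite-sample breakdown point for scatter. For location, asymptotic efficiency exactly one is attainable in every dimension, including $p=1$, at any given elliptical model with finite Fisher information and a bounded smooth generator with negative derivative.

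**Keywords:** Breakdown point, Finite-sample efficiency, Multivariate location and scatter, S-estimator.

# 1 Introduction

S-estimators (Davies 1987) are among the standard high-breakdown estimators of location and scatter. Write $d(x;t,C)^2=(x-t)^\top C^{-1}(x-t)$. Given observations $X_1,\dots,X_n$ in $\mathbb R^p$, the S-estimator $(T,C)$ minimizes $\det C$ over vectors $t$ and positive definite matrices $C$ with

$$\frac1n\sum_{i=1}^n\rho\big(d(X_i;t,C)\big)\le b. \tag{1.1}$$

Here $\rho$ is a bounded loss function. With $\alpha=b/\rho(\infty)$, the asymptotic breakdown point is $\min(\alpha,1-\alpha)$. A breakdown point of at least $\varepsilon$ thus corresponds to $\varepsilon\le\alpha\le1-\varepsilon$.

How much efficiency does this constraint cost? For regression, and hence for $p=1$, Hössjer (1992) proved that a fixed regular loss with $\alpha=1/2$ gives a Gaussian efficiency of at most about 33%. Croux (1994) found no such barrier for univariate scale. Croux, Dehon and Yadine (2010, Theorem 2) proved that for $p\ge2$ the supremum of the asymptotic efficiency for location is one, and they treated shape in the same way with another loss. To our knowledge theirs is the strongest result on this question. It concerns the asymptotic variance of a fixed loss. Since their losses become increasingly singular at the origin, it does not tell what can be achieved with $n$ observations.

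Outside the class of S-estimators, high breakdown has been combined with full or nearly full efficiency by cross-checking (He and Wang 1996), adaptive reweighting (Gervini and Yohai 2002), and distance-constrained likelihood (Maronna and Yohai 2015). In regression, Sun, Mao and Zhou (2021) use a quadratic loss whose cap grows with $n$.

We solve the finite-sample problem for S-estimators up to constant factors. Let $\mathrm{Eff}_n$ be the smaller of the Gaussian efficiencies for location and scatter at sample size $n$. We prove that the infimum of $1-\mathrm{Eff}_n$, over all bounded continuous nondecreasing losses and all $\alpha\in[\varepsilon,1-\varepsilon]$, has exact order

$$\omega_n=\begin{cases}1/n,&p=1,\\ (\log\log n)^2/\log n,&p=2,\\ (\log n)^{1+p/2}\,n^{1-p/2},&p\ge3.\end{cases}\tag{1.2}$$

In particular, one sequence of losses is fully efficient for location, shape and scale at once. The restriction $p\ge2$ disappears: for univariate location, Hössjer's bound does not survive when the loss may depend on $n$. The hardest dimension turns out to be two.

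Section 2 fixes the notation, Section 3 states the results, and Section 4 illustrates them. Section 5 discusses their scope. Appendix A proves the positive results and Appendix B the lower bound.

# 2 Notations and preliminary results

We write $|\cdot|$ for the Euclidean and Frobenius norms. Two classes of losses are used.

**(A)** $\rho$ is continuous, nondecreasing and bounded on $[0,\infty)$, with $\rho(0)=0<\rho(\infty)$.

**(A⁺)** $\rho(r)=H(r^2)$, where $H$ is infinitely differentiable, $H(0)=0$, and for some $c>0$ the function $H$ is strictly increasing on $[0,c]$ and constant on $[c,\infty)$.

Under (A), with $\alpha\in[\varepsilon,1-\varepsilon]$, every feasible pair in (1.1) has at least $\varepsilon n/2$ observations within a fixed distance $d$. By compactness, a solution exists for data in general position once $n\ge2(p+1)/\varepsilon$. At a solution, (1.1) is an equality. If there are several solutions, we take any measurable affine equivariant selection. By equivariance we set the true center to $0$ and the true scatter matrix to $I$.

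For data in general position and $\alpha\le(n-p)/(2n)$, a loss satisfying (A⁺) gives finite-sample replacement breakdown point $\lceil n\alpha\rceil/n$ (Lopuhaä and Rousseeuw 1991, Theorem 3.2). The choice $\alpha=(n-p)/(2n)$ yields $\lfloor(n-p+1)/2\rfloor/n$, which is the maximum for affine equivariant estimators of scatter (Davies 1987).

For an elliptical density $g(|x|^2)$, put $\Lambda_g(r)=-2rg'(r^2)/g(r^2)$. We assume:

**(B)** $g$ is positive, bounded and continuously differentiable on $(0,\infty)$, with $g'<0$ and $E\Lambda_g(|X|)^2<\infty$.

For a fixed loss satisfying (A⁺), with $\psi=\rho'$ and $b=E\rho(|X|)$, the S-estimator is consistent and

$$\sqrt n\,T\to N\big(0,ASV(\psi)I\big),\qquad ASV(\psi)=\frac{p\,E\psi(|X|)^2}{\{E\psi(|X|)\Lambda_g(|X|)\}^2}\tag{2.1}$$

(Davies 1987; Lopuhaä 1989, 1997). The information bound is $ASV(\Lambda_g)$.

At the normal model, let $(\bar X,S)$ be the maximum likelihood estimator, and write $\operatorname{Var}Y=E|Y-EY|^2$. To compare variances, we multiply $C$ by the constant that makes $EC=ES$. This only rescales the argument of $\rho$. Define

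$$\mathrm{Eff}_n=\min\left\{\frac{\operatorname{Var}\bar X}{\operatorname{Var}T},\ \frac{\operatorname{Var}S}{\operatorname{Var}C}\right\},$$

with $\mathrm{Eff}_n=0$ if a second moment is infinite. We also use the affine invariant discrepancy

$$D=|S^{-1/2}(T-\bar X)|+|S^{-1/2}CS^{-1/2}-I|.$$

At the normal model, the constants in $\lesssim$ and $\asymp$ depend only on $p$ and $\varepsilon$ unless stated otherwise, and $n$ is sufficiently large.

**Lemma 1** *At the normal model, suppose that $(T,C)$ has finite second moments and $EC=ES$. Then:*

1. $1/\mathrm{Eff}_n-1\asymp nE(|T-\bar X|^2+|C-S|^2)$.
2. $E|\kappa C-S|^2=\kappa^2E|C-S|^2+(\kappa-1)^2E|S|^2$ *for every constant $\kappa$.*
3. *$D$ is independent of $(\bar X,S)$, and $nED^2\lesssim1/\mathrm{Eff}_n-1$.*

# 3 Optimal S-estimators of location and scatter

We begin with the asymptotic statement.

**Theorem 1** *Let $p\ge1$ and $0<\alpha<1$, and let $g$ satisfy (B). There are losses $\rho_n$ satisfying (A⁺), depending on $g$, whose S-estimators with $b=\alpha\rho_n(\infty)$ satisfy*

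$$\sqrt n\,T\to N\big(0,ASV(\Lambda_g)I\big).$$

For $p\ge2$ this is a diagonal version of the theorem of Croux et al. (2010), without their conditions (B2), (B3), (C1) and (C2). For $p=1$ it rests on a different mechanism.

We now construct losses for the normal model. Fix an infinitely differentiable concave function $\chi$, strictly increasing on $[0,2]$, with $\chi(v)=v$ for $v\le1/2$ and $\chi(v)=1$ for $v\ge2$. Put

$$\xi_N(v)=\frac1N\sum_{j=1}^N\chi(4^jv).$$

Our loss is

$$\rho_n(r)=H(r^2),\qquad H(v)=L\chi(v/L)+J\xi(v),\tag{3.1}$$

with the following choices.

- For $p\ne2$: $L=a\log n$, $\xi(v)=\chi(n^av)$ and $b=J+p$, where $a=a(p,\varepsilon)$ is a sufficiently large constant.
- For $p=2$: $L=8\log\log n$, $\xi=\xi_N$ with $N=\lfloor(\log_4n)/100\rfloor$, and $b=EH(|X|^2)$.

In both cases $J$ solves the linear equation $b=\alpha(L+J)$. For large $n$ we have $J\asymp L$, and (A⁺) holds. The idea of adding a steep rise near zero to a nearly quadratic loss comes from Croux (1994) and Croux et al. (2010). The function $\xi_N$ is a smooth form of the classical logarithmic cut-off in the plane.

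The main result is the following.

**Theorem 2** *Fix $p\ge1$ and $0<\varepsilon\le1/2$. There are positive constants $c,K,n_0$ such that, at the normal model, for all $n\ge n_0$ and $\alpha\in[\varepsilon,1-\varepsilon]$:*

*(i) the loss (3.1) gives $1-\mathrm{Eff}_n\le K\omega_n$;*

*(ii) every loss satisfying (A), with $b=\alpha\rho(\infty)$, gives $1-\mathrm{Eff}_n\ge c\,\omega_n$.*

In part (ii) the loss may depend on $n$ in any way, and it need not be differentiable. Since part (i) is uniform in $\alpha$, we may take $\alpha=(n-p)/(2n)$ and obtain the next statement.

**Corollary 1** *For every fixed $p\ge1$ and large $n$, there is an S-estimator with a smooth loss whose breakdown point at samples in general position is $\lfloor(n-p+1)/2\rfloor/n$, and whose Gaussian efficiency is $1-O(\omega_n)$ for both location and scatter.*

# 4 Illustrations

The quantity $n(1-\mathrm{Eff}_n)$ expresses the cost of the breakdown constraint as a number of observations. By Theorem 2, it can be made to tend to zero if and only if $p\ge5$.

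Table 1: Exact order of the smallest possible value of $n(1-\mathrm{Eff}_n)$.

| $p=1$ | $p=2$ | $p=3$ | $p=4$ | $p=5$ |
|---|---|---|---|---|
| $1$ | $n(\log\log n)^2/\log n$ | $n^{1/2}(\log n)^{5/2}$ | $(\log n)^3$ | $n^{-1/2}(\log n)^{7/2}$ |

The pattern has a simple explanation. A very steep rise of height $J$ rewards the estimator by $J/n$ for placing $T$ on an observation. The observation nearest to $\bar X$ is at distance about $n^{-1/p}$, so moving there costs about $n^{-2/p}$.

For $p\ge3$ the move rarely pays. The proof shows that the estimator based on (3.1) *equals* $(\bar X,S)$, except on an event of probability $O(n^{1-p/2}(\log n)^{p/2})$. For $p=1$ the move pays, but its length is only of order $1/n$. For $p=2$ it would pay, and its length would be comparable to the standard error. There the rise has to be spread over many scales, which leads to a logarithmic rate.

# 5 Discussion

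Theorem 2 determines orders of magnitude for fixed $p$. We have not optimized the constants, and the losses (3.1) are not tuned for small samples. The lower bound concerns location and scatter jointly: at least one of the two loses $c\,\omega_n$. It does not apply to estimators outside the class (1.1).

As in Hössjer (1992) and Croux et al. (2010), the only robustness requirement is the breakdown point. The rejection point of (3.1) grows slowly with $n$, and we claim no bound on contamination bias that is uniform in $n$. The best rates at non-normal models are not addressed here.

# A Appendix

We identify $(t,C)$ with $\theta=(t,C-I)\in\mathbb R^q$, where $q=p+p(p+1)/2$. The S-estimator is $\hat\theta$, and $\tilde\theta=(\bar X,S-I)$. Put $\tau(x)=(x,xx^\top-I)$. Its sample mean $\bar\tau$ is a function of $(\bar X,S)$, and $|\bar\tau-\tilde\theta|=|\bar X|^2$. The letters $c,K$ denote positive constants that may change from line to line.

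The definition of $\xi_N$ gives

$$0\le\xi_N'(v)\lesssim\frac{\min(4^N,1/v)}N\,1\{v\le1\},\qquad 0\le1-\xi_N(v)\le\frac1N\sum_{j=1}^N1\{v<2\cdot4^{-j}\}.\tag{A.1}$$

*Proof of Lemma 1.* By equivariance, $(T,C)$ and $(\bar X,S)$ have the same expectation under every nonsingular normal law. Completeness and sufficiency give $E[(T,C)\mid\bar X,S]=(\bar X,S)$. This yields part 2, as well as

$$\operatorname{Var}T=\operatorname{Var}\bar X+E|T-\bar X|^2,\qquad\operatorname{Var}C=\operatorname{Var}S+E|C-S|^2.$$

Part 1 follows because $\operatorname{Var}\bar X\asymp\operatorname{Var}S\asymp1/n$. The independence in part 3 is Basu's theorem. Finally, $D\le2(|T-\bar X|+|C-S|)$ on the event $S\ge I/2$, which is independent of $D$ and has probability tending to one. □

*Proof of Theorem 1.* By a diagonal argument, it suffices to obtain normal limits with variance arbitrarily close to $ASV(\Lambda_g)$. Choose $\rho_0$ satisfying (A⁺) whose derivative $\psi_0$ is close to $\Lambda_g$ in $L^2$ of the law of $|X|$. Adding $M\chi(r^2/L)$ raises $\rho_0(\infty)$ by $M$, while its effect on $\psi_0$ and on $b_0=E\rho_0(|X|)$ vanishes as $L\to\infty$. We may therefore assume $b_0<\alpha\rho_0(\infty)$.

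For $p\ge2$, take $\rho(r)=\rho_0(r)+J\xi_N(r^2)$, with $J$ chosen so that $E\rho(|X|)=\alpha\rho(\infty)$. As $N\to\infty$, $J$ tends to a finite positive limit. The density of $|X|$ is $O(r)$ near zero, so (A.1) gives $E(\rho'-\psi_0)^2(|X|)=O(1/N)$. Now apply (2.1).

For $p=1$, take $\rho_n(r)=\rho_0(r)+J\chi(n^6r^2)$, where $J>0$ solves

$$b=b_0+J(1-1/n)=\alpha\{\rho_0(\infty)+J\}.$$

Let $s(t)$ solve $n^{-1}\sum\rho_0(|X_i-t|/s)=b_0$. Its minimizer $T_0$ is the S-estimator for $\rho_0$. Let $X^*$ be the observation nearest to $T_0$. Since $T_0\to0$ in probability, the usual bound on spacings gives $|X^*-T_0|=O_P(\log n/n)$.

The pair $(X^*,s(X^*)^2)$ is feasible for $\rho_n$, so $C\le s(X^*)^2=1+o_P(1)$. With probability tending to one, no two observations are within $10n^{-3}$ of each other. At the solution, all but at most one of the terms $\chi(n^6d^2)$ then equal one. Thus (1.1) gives $s(T)^2\le C\le s(X^*)^2$.

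The function $E\rho_0(|X-t|)$ is strictly increasing in $|t|$. The uniform law of large numbers therefore gives $T\to0$ in probability. By the implicit function theorem and the same law, $s''$ converges uniformly near zero to a continuous function whose value at zero is

$$E\psi_0(|X|)\Lambda_g(|X|)\big/E\psi_0(|X|)|X|>0.$$

Taylor expansion of $s(T)\le s(X^*)$ about $T_0$ yields $|T-T_0|=O_P(|X^*-T_0|)=o_P(n^{-1/2})$. Apply (2.1) to $T_0$. □

*Proof of Theorem 2(i).* Here $C$ is the solution for (3.1) before any rescaling, and $d_i=d(X_i;T,C)$. By parts 1 and 2 of Lemma 1, it suffices to find a nonrandom $\kappa$ with

$$E(|T-\bar X|^2+|\kappa C-S|^2)\lesssim\omega_n/n.\tag{A.2}$$

In every dimension $b=J+p+o(1)$ and $H(v)\le v+J$. Hence $(\bar X,(1+o(1))S)$ is feasible, and

$$\det C\le(1+o(1))\det S.\tag{A.3}$$

The $o(1)$ term is nonrandom, and it is zero when $p\ne2$.

**A crude moment bound.** At least $\varepsilon n$ observations satisfy $d_i^2\le2L$. Fix an integer $k$. Let $V$ be the minimum, over all families of $k$ disjoint $(p+1)$-tuples of observations, of the largest simplex volume in the family. The volume of a Gaussian simplex has a finite moment of order $-1/2$. Summing over families gives $EV^{-k/2}=O(n^{k(p+1)})$.

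The ellipsoid $\{d^2\le2L\}$ contains such a family, so

$$V\lesssim(L\lambda_{\min}(C))^{1/2}\max_i|X_i|^{p-1}.$$

Moreover, $\lambda_{\max}(C)\le2\det S/\lambda_{\min}(C)^{p-1}$ and $|T|\le\max|X_i|+(2L\lambda_{\max}(C))^{1/2}$. For $k$ large, Hölder's inequality gives $E|\hat\theta|^4\le n^K$, with $K$ independent of $a$. By Cauchy–Schwarz, in proving (A.2) we may discard events of probability at most $n^{-K'}$, for a large $K'$ independent of $a$.

**Localization.** We may thus assume that $|\tilde\theta|\le n^{-1/4}$. By the Vapnik–Chervonenkis inequality, we may also assume that the empirical and true probabilities of all ellipsoids differ by at most $n^{-1/4}$. By (A.3), the fraction of indices with $d_i^2\le v$ is then at most $Kv^{p/2}+n^{-1/4}$. Using (A.1) when $p=2$, we get $Jn^{-1}\sum\{1-\xi(d_i^2)\}=o(1)$. Hence

$$\frac1n\sum L\chi(d_i^2/L)\le p+o(1).\tag{A.4}$$

At least half of the $d_i^2$ are therefore at most $2p+2$. The corresponding ellipsoid has normal probability at least $1/3$ and bounded volume. So $(T,C)$ lies in a fixed compact set of parameters with $C$ positive definite.

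**The case $p\ne2$.** We may further assume that $\max|X_i|^2\le K\log n$ and $\min_{i\ne j}|X_i-X_j|\ge n^{-K}$. For $a$ large enough, all $d_i^2$ are then at most $L/2$, and at most one is below $2n^{-a}$. Thus (1.1) gives

$$\operatorname{tr}(C^{-1}S)+d(\bar X;T,C)^2\le p+\frac Jn\,1\{\min_id_i^2<2n^{-a}\}.\tag{A.5}$$

Let $p\ge3$. The eigenvalues $y_j$ of $C^{-1}S$ have product at least one, so

$$\sum_j(y_j-1-\log y_j)+d(\bar X;T,C)^2\le\frac Jn\,1\{\min_id_i^2<2n^{-a}\}.$$

It follows that $|\hat\theta-\tilde\theta|^2\lesssim J/n$, and that $\hat\theta=\tilde\theta$ unless some observation is within $K\sqrt{J/n}$ of $\bar X$. That event has probability $O(n(J/n)^{p/2})$. This proves (A.2) with $\kappa=1$.

Let $p=1$. Let $X^*$ be the observation nearest to $\bar X$, and put $\zeta=|X^*-\bar X|$ and $\kappa=1+J/n$. The pair $(X^*,(S+\zeta^2)/\kappa)$ is feasible. Together with (A.5), this gives

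$$S+(T-\bar X)^2\le\kappa C\le S+\zeta^2.$$

It remains to show $E(\zeta^2+\zeta^4)\lesssim n^{-2}$. The event $|\bar X|\le1/n$ is independent of $\zeta$. Conditioning on the first $\lfloor n/2\rfloor$ observations multiplies its probability by at most a constant. Therefore

$$P(\zeta>s+1/n)\le P\Big(\min_{i\le n/2}|X_i|>s\ \Big|\ |\bar X|\le1/n\Big)\lesssim e^{-cns},$$

which suffices.

**The case $p=2$.** Uniformly on the compact set, the left side of (A.4) is $\operatorname{tr}C^{-1}+T^\top C^{-1}T+o(1)$. With (A.3), the eigenvalue argument above gives $\hat\theta=o(1)$.

Write $y=x-t$ and $v=d(x;\theta)^2$. The first-order conditions and the constraint imply $\bar\Psi(\hat\theta)=0$, where $\bar\Psi$ is the sample mean of

$$\Psi(x;\theta)=\Big(H'(v)y,\ \ H'(v)\big(yy^\top-\tfrac v2C\big)+\tfrac12(H(v)-b)C\Big).$$

We have $E\Psi(X;0)=0$. Since $|X|^2$ is exponential with mean 2, (A.1) gives

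$$E|\Psi(X;0)-\tau(X)|^2\lesssim J^2/N+L^2e^{-L/4}\lesssim\omega_n.\tag{A.6}$$

Let $\Psi_0(x;\theta)=(y,yy^\top-C)$. Its expectation has derivative $-\mathrm{Id}+O(|\theta|)$. In $E(\Psi-\Psi_0)(X;\theta)$, substitute $x=t+C^{1/2}z$, so that $\theta$ enters only through the normal density and factors involving $C^{1/2}$. For small $\theta$, the derivative of this expectation is bounded by

$$K\int|\Psi(z;0)-\tau(z)|e^{-|z|^2/3}dz\lesssim\sqrt{\omega_n},$$

by (A.6) and Cauchy–Schwarz.

For $|\theta|\le1/2$, the function $\Psi$ and its first two $\theta$-derivatives are bounded by $n^{1/10}$. By Hoeffding's inequality on a grid, we may assume that $\bar\Psi$ and its derivative are uniformly within $n^{-1/4}$ of their expectations. Then

$$0=\bar\Psi(0)-\hat\theta+O\big((\sqrt{\omega_n}+|\hat\theta|)|\hat\theta|\big).$$

This gives first $|\hat\theta|\le2|\bar\Psi(0)|\le2n^{-1/4}$, and then $|\hat\theta-\bar\Psi(0)|\lesssim\sqrt{\omega_n}\,|\bar\Psi(0)|$. Finally, (A.6) gives $E|\bar\Psi(0)-\bar\tau|^2\lesssim\omega_n/n$, while $E|\bar\tau|^2\lesssim1/n$ and $E|\bar\tau-\tilde\theta|^2\lesssim n^{-2}$. So (A.2) holds with $\kappa=1$. □

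# B Appendix

This appendix proves Theorem 2(ii). Suppose it fails. By Lemma 1, along a subsequence of sample sizes there are losses satisfying (A), with $\alpha\in[\varepsilon,1-\varepsilon]$, for which $nED^2=o(\omega_n)$. We work along this subsequence.

Normalize $\rho(\infty)=1$, and let $\nu$ be the nonatomic probability measure with distribution function $\rho$. Put

$$\ell=\log(1/\omega_n),\qquad\delta=\max(nED^2,\omega_n/\ell)=o(\omega_n).$$

Then

$$P(D>\eta)\le\delta/(n\eta^2)\quad\text{for all }\eta>0.\tag{B.1}$$

On a sample with small $D$, the mean of the $d_i^2$ is at most $p+1$. Since (1.1) is an equality, $\varepsilon\le\rho(R)+(p+1)/R^2$ for all $R>0$. Fix a constant $R$, with $\log(1+R)$ an integer, such that

$$\nu([0,R))\ge\varepsilon/2.\tag{B.2}$$

We shall contradict (B.2). Lemma 2 compares a sample with a partly reflected copy. Lemmas 3 and 4 then limit the mass that $\nu$ can put on short intervals. Two standard devices are borrowed: the second-moment method for mixtures from minimax testing, and the Calderón–Zygmund selection of maximal dyadic intervals.

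## B.1 Reflection

Let $\sigma$ change the sign of the first coordinate. It acts isometrically on parameters by $\sigma\theta=(\sigma t,\sigma(C-I)\sigma)$. We have $d(\sigma x;\sigma\theta)=d(x;\theta)$ and $\tau(\sigma x)=\sigma\tau(x)$. Put

$$\tau^o=(\tau-\sigma\tau)/2,\qquad F_\theta(x)=\rho(d(x;\theta))-\rho(d(x;\sigma\theta)).$$

**Lemma 2** *Fix $Q>0$ and let $0<\eta\le n^{-1/2}$. Let $Z_1,\dots,Z_k$ be independent, with $k=k_1+k_2\le n/4$, where $k_i$ of them have density $f_i$ with respect to $N(0,I)$. Put $\theta_Z=n^{-1}\sum\tau^o(Z_j)$. Suppose that, with probability at least $1/5$,*

$$\sum_j|\tau(Z_j)|\le Qn\eta,\qquad\text{and}\qquad\sum_jF_\theta(Z_j)>0\ \text{ whenever }|\theta-\theta_Z|\le4\eta.\tag{B.3}$$

*Then, for a standard normal sample and large $n$,*

$$P(D>\eta)\ge c\prod_{i=1}^2\big(1+5k_iEf_i(X)^2/n\big)^{-k_i},$$

*where $c>0$ depends only on $p$ and $Q$.*

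*Proof.* Let $B$ consist of $n-k$ further independent standard normal points, and let $G$ be the event

$$\Big|\sum_i\tau(B_i)+\sum_j(\tau-\tau^o)(Z_j)\Big|\le n\eta.$$

It is invariant under $B\mapsto\sigma B$. By the normal–Wishart representation, a sum of $p+2$ copies of $\tau(X)$ has a bounded density. The local limit theorem for densities thus gives $P(G\mid Z)\ge c(\sqrt n\eta)^q$ whenever (B.3) holds.

Assume $G$ and (B.3). Both samples $(Z,B)$ and $(Z,\sigma B)$ have $|\bar\tau-\theta_Z|\le\eta$. If both had $D\le\eta$, both estimates would lie within $4\eta$ of $\theta_Z$. Take the estimate $\theta$ with the smaller determinant. In the other sample, the total loss at $\sigma\theta$ is at most $nb-\sum F_\theta(Z_j)<nb$. Shrinking the scatter matrix slightly contradicts the minimality of the other determinant.

Hence at least one of the two samples has $D>\eta$. Let $\mathcal E=\{|\bar\tau|\le(Q+1)\eta\}$. By symmetry, $(Z,B)$ belongs to $\{D>\eta\}\cap\mathcal E$ with probability at least $c(\sqrt n\eta)^q$. This holds for any placement of the $Z_j$ in the sample.

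Place the two groups at uniformly random positions in two disjoint blocks of $\lfloor n/4\rfloor$ indices. The resulting density $\mathcal L$, relative to a standard normal sample, depends only on these blocks. Let $O_i$ be the overlap of two independent random $k_i$-subsets of a block. Comparing the hypergeometric and binomial laws (Hoeffding 1963, Theorem 4) gives

$$E\mathcal L^2=\prod_iE\big[(Ef_i^2)^{O_i}\big]\le\prod_i(1+5k_iEf_i^2/n)^{k_i}.$$

Given the two blocks, $\mathcal E$ has probability at most $K(\sqrt n\eta)^q$, again by the local limit theorem. Under the normal law, $D$ is independent of $\mathcal E$. Cauchy–Schwarz now gives

$$c(\sqrt n\eta)^q\le\big\{E(\mathcal L^21_{\mathcal E})\,P(\mathcal E)\,P(D>\eta)\big\}^{1/2}\le K(\sqrt n\eta)^q\big\{E\mathcal L^2\,P(D>\eta)\big\}^{1/2}.\qquad□$$

## B.2 The lower bound for $p\ge2$

From now on $\Delta$ is a negative power of 2. The $\Delta$-*cells* are the intervals

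$$I_j=\{r:\ j\Delta\le\log(1+r)<(j+1)\Delta\},\qquad j\ge0.$$

For a cell $I$, write $P(I)=P(|X|\in I)$ and $r_I=\sup I$. For $r_I\le2\log n$ and $\Delta\lesssim n^{-1/2}\log n$,

$$P(I)\asymp\Delta(1+r_I)\,r_I^{p-1}e^{-r_I^2/2}.\tag{B.4}$$

Given $\lambda>0$, call a cell *heavy* if $\nu(I)>\lambda n\Delta^2$. Call it *steep* if it is not heavy and $\nu(I)>\lambda\Delta(1+r_I)^2$.

**Lemma 3** *There are positive constants $c_0,K_0$ with the following property. Suppose that $r_0\ge2$ and*

$$\nu([r_0-\tfrac12,r_0+\tfrac12])\le c_0\lambda r_0,\qquad\Delta\ge n^{-1+1/(2p)},\qquad n\Delta^2\le e^{-r_0^2},\qquad\delta=o(n\Delta^2).$$

*Consider the $\Delta$-cells contained in $[1,\log n]$, or in $[K_0\Delta,\log n]$ if $r_0=2$. Among these cells,*

$$\sum_{\text{heavy}}P(I)\lesssim\frac\delta{n^2\Delta^2},\qquad\sum_{\text{steep}}P(I)\nu(I)^2\le\lambda^2n\Delta^4.\tag{B.5}$$

*Proof.* Put $h=\lambda n\Delta^2$, $u=(1,1,0,\dots,0)^\top/\sqrt2$ and $w=\tau^o(r_0u)/r_0^2$. Let $\Gamma$ be the cone of points whose direction is within $\gamma$ of $u$. Suppose that

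$$|\theta-M\Delta w|\le\gamma M\Delta,\tag{B.6}$$

where $M$ is a constant. For $x\in\Gamma$ with $r=|x|\ge2M\Delta/\gamma$, Taylor expansion shows that $d(x;\theta)$ and $d(x;\sigma\theta)$ equal, respectively,

$$r\mp M\Delta\Big(\frac1{2r_0}+\frac r4\Big)+O\big(\gamma M\Delta(1+r)\big).$$

If $r\ge1$ or $r_0=2$, then $1/(2r_0)+r/4\ge(1+r)/8$. Fix $\gamma$ so that the error is at most $M\Delta(1+r)/40$. Then fix $M\ge\max(20,24\sqrt p/\gamma)$ and put $K_0=2M/\gamma$. The cell containing $r$ has length at most $2\Delta(1+r)$, so it lies between the two distances. For the cells under consideration, (B.6) therefore implies

$$F_\theta(z)\ge\nu(I)\qquad\text{if }z\in\sigma\Gamma\text{ and }|z|\in I.\tag{B.7}$$

We apply Lemma 2 with $\eta=\Delta$. The first group consists of $k_1=\lfloor nM\Delta/r_0^2\rfloor\to\infty$ points $W_j$, uniform on a ball about $r_0u$. The radius is a constant so small that $n^{-1}\sum\tau^o(W_j)$ is always within $\gamma M\Delta/3$ of $M\Delta w$. Also, $\sum|\tau(W_j)|\lesssim n\Delta$.

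Under (B.6), $|F_\theta(W_j)|$ is at most the $\nu$-mass within $K\Delta r_0$ of $|W_j|$. Since $|W_j|$ has a bounded density,

$$E\sum_j\sup_\theta|F_\theta(W_j)|\lesssim k_1\Delta r_0\cdot c_0\lambda r_0\lesssim c_0h.$$

For small $c_0$, this sum is at most $h$ with probability at least $1/2$. Moreover, $Ef_1^2\lesssim e^{r_0^2}$, so $k_1^2Ef_1^2/n\lesssim1$. The first factor in Lemma 2 is thus bounded below.

Suppose that the second group consists of points $z_j\in\sigma\Gamma$, that the $\nu$-masses of their cells sum to more than $h$, and that $\sum(1+|z_j|)^2\le8n\Delta$. As $|\tau(z)|\le\sqrt p(1+|z|)^2$, this group changes $\theta_Z$ by at most $\gamma M\Delta/3$. Every $\theta$ within $4\Delta$ of $\theta_Z$ then satisfies (B.6). By (B.7), condition (B.3) holds on the event just described for the first group.

For the heavy cells, let $\pi$ be their total probability, and assume $\pi>0$. Take $k_2=1$, with the normal law conditioned on $\sigma\Gamma$ and these cells. Both requirements hold, since $(1+\log n)^2=o(n\Delta)$. Here $Ef_2^2\asymp1/\pi$, so Lemma 2 gives $P(D>\Delta)\gtrsim\min(1,n\pi)$. By (B.1), the first bound in (B.5) follows.

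For the steep cells, let $f(x)=\nu(I)$ if $|x|$ lies in a steep cell $I$ under consideration, and $f(x)=0$ otherwise. Suppose that $Ef^2>h^2/n$. Take $f_2$ proportional to $f1_{\sigma\Gamma}$. Under this law $f\le h$ has mean $m=Ef^2/Ef$. Put $k_2=\lceil4h/m\rceil\le5h/m\le5n\Delta$.

The sum $\sum f(z_j)$ has mean in $[4h,5h]$ and variance at most $5h^2$. It therefore lies in $(h,8h)$ with probability at least $4/9$, and steepness then gives $\sum(1+|z_j|)^2\le8n\Delta$. So (B.3) has probability at least $2/9$. Finally,

$$k_2^2Ef_2^2/n\lesssim h^2/(nEf^2)\le1.$$

Lemma 2 gives $P(D>\Delta)\gtrsim1$, contrary to (B.1). Hence $Ef^2\le h^2/n$, which is the second bound. □

**A first application.** By the pigeonhole principle, there is an $r_0$ with

$$\ell/(16p)\le r_0^2\le\ell/(4p),\qquad\nu([r_0-\tfrac12,r_0+\tfrac12])\lesssim\ell^{-1/2}.$$

Take $\lambda=K/\ell$ with $K$ large, and the largest $\Delta$ with $n\Delta^2\le e^{-r_0^2}$. Since $e^{r_0^2}\le\omega_n^{-1/(4p)}\le n^{1/4}$, Lemma 3 applies.

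The cells meeting $[3/2,5/2]$ have $P(I)\asymp\Delta\gg1/n$, so none is heavy. Those that are not steep have total mass $O(\lambda)$. By Cauchy–Schwarz and (B.5), the steep ones have total mass $O(\lambda\sqrt n\Delta)=O(\lambda)$. Thus $\nu([3/2,5/2])\lesssim1/\ell$.

We may now use $r_0=2$ and $\lambda=K/\ell$, for any sufficiently large constant $K$. Let $\Delta_1$ be the largest power of 2 with $n\Delta_1^2\le e^{-4}$. Choose powers of 2, $\Delta_0$ and $\Delta_2$, with

$$\begin{aligned}&n\Delta_0^2\asymp(\delta\omega_n)^{1/2},&&\Delta_2=\Delta_1&&\text{if }p=2,\\&\Delta_0\asymp n^{-1+1/p},&&\Delta_2\asymp n^{-1/2}\log n&&\text{if }p\ge3.\end{aligned}$$

In both cases $\delta=o(n\Delta_0^2)$, so Lemma 3 holds uniformly for $\Delta_0\le\Delta\le\Delta_1$. The next lemma covers larger cells, including those next to the origin.

**Lemma 4** *Let $\lambda=K/\ell$ with $K$ sufficiently large. Uniformly for $\Delta_1\le\Delta\le\Delta_2$, the heavy $\Delta$-cells in $[0,R)$ satisfy $\sum P(I)\lesssim\delta/(n^2\Delta^2)$.*

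*Proof.* We first bound the cost, for $X_2,\dots,X_n$, of changing $t$ with $C$ fixed inside the region $|\theta|\le K_1\Delta$. The constant $K_1$ is chosen below. Put $s=\Delta/\Delta_1$, and note that $\Delta^p\lesssim1/n$ and $s^p\delta\lesssim1$. For small $\theta$,

$$|\log(1+d(x;\theta))-\log(1+|x|)|\lesssim|\theta|.\tag{B.8}$$

Apply Lemma 3 at level $\Delta_1$ with a fixed admissible value $\lambda_1\asymp1/\ell$. Call a $\Delta_1$-cell *regular* if it lies in $[K_0\Delta_1,\log n]$ and is not heavy for $\lambda_1$. Let $\nu_1$ be the restriction of $\nu$ to the regular cells, and let $\rho_1(r)=\nu_1([0,r])$. Treating steep and non-steep cells separately gives

$$\sum_IP(I)\nu_1(I)^2\lesssim1/(n\ell^2),\qquad\max_I\nu_1(I)\lesssim1/\ell.\tag{B.9}$$

By (B.8), the functions $\rho_1(d(x;\theta))-\rho_1(|x|)$ have the envelope $V(x)=\sum_{|i-j|\le Ks}\nu_1(I_i)$ for $|x|\in I_j$. Use Cauchy–Schwarz and (B.4), separating $i\ge s$ from $i<s$, to get

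$$EV^2\lesssim s^2\sum_IP(I)\nu_1(I)^2+s^2\Delta^p/\ell^2\lesssim s^2/(n\ell^2).$$

Up to a fixed summand, these functions are a monotone transform of quadratic polynomials. They form a VC-subgraph class with index bounded in terms of $p$. The expected supremum of their centered sum is therefore $O((nEV^2)^{1/2})=O(s/\ell)$ (van der Vaart and Wellner 1996, Section 2.6 and Theorem 2.14.1).

Next, $P(d(X;t,C)\le r)$ is even in $t$. For small $\theta$, its second $t$-derivatives are $O(r^pe^{-r^2/3})$. To see this, differentiate the normal density and integrate over the ellipsoid if $r\le1$, and over its complement otherwise. By Cauchy–Schwarz, (B.4) and (B.9),

$$|E\rho_1(d(X;t,C))-E\rho_1(d(X;0,C))|\lesssim\Delta^2\int r^pe^{-r^2/3}d\nu_1(r)\lesssim\Delta^2/\ell.$$

Let $\Omega$ be the largest change in $\sum_{i\ge2}\rho_1(d(X_i;t,C))$ caused by changing $t$ within the region. We have shown that $E\Omega\lesssim n\Delta^2/\ell$.

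Let $U$ be the set of $x$ whose radius is within $Ks$ cells of an irregular cell. Outside $U$, the function $(\rho-\rho_1)(d(x;\theta))$ is constant in $\theta$ on the region. By (B.4) and (B.5),

$$P(U)\lesssim s^p\delta/n+\Delta^p+P(|X|>\tfrac12\log n)\lesssim1/n.$$

So with probability bounded below, none of $X_2,\dots,X_n$ lies in $U$. Conditionally on this event they are independent, and Hölder's inequality shows that $\tau(X_i)$ has mean $O(n^{-3/4})$. Hence, with conditional probability at least $1/2$,

$$\Big|\sum_{i\ge2}\tau(X_i)\Big|\le K_*\sqrt n,$$

where $K_*$ depends only on $p$, and not on $K_1$. Apply Markov's inequality to $\Omega$. We obtain an event $G_1$, depending only on $X_2,\dots,X_n$ and of probability at least $c$, on which the last display holds and every change of $t$ within the region costs at most $K_2n\Delta^2/\ell$. Take $\lambda\ge K_2/\ell$.

Now consider $\Delta$-cells. If $G_1$ holds, $|X_1|\le R+1$ and $D\le\Delta$, then $|\hat\theta|\le K_3\Delta$, with $K_3$ independent of $K_1$. By (B.8), there is a constant integer $m$ such that $|X_1|\in I_{j+m}$ then implies $d(X_1;\hat\theta)\ge\sup I_j$. Let $\mathcal Z$ be the set of points with radius in $I_{j+m}$ for some heavy $I_j\subset[0,R)$. By (B.4), $P(\mathcal Z)\gtrsim\sum_{\text{heavy}}P(I)$.

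Suppose that $G_1$ holds, $X_1\in\mathcal Z$ and $D\le\Delta$. Moving $T$ a distance $O(\Delta)$ towards $X_1$ brings $d(X_1;T,C)$ down to $\inf I_j$. Choose $K_1$ so that this move stays in the region. The loss of $X_1$ falls by more than $\lambda n\Delta^2$, which exceeds the cost for the other points. This contradicts minimality. Thus $G_1\cap\{X_1\in\mathcal Z\}$ implies $D>\Delta$.

Define $G_i$ in the same way for each $i$, and count the indices for which $G_i\cap\{X_i\in\mathcal Z\}$ occurs. With $y=nP(\mathcal Z)$, this count has mean at least $cy$ and second moment at most $y+y^2$. Hence $P(D>\Delta)\gtrsim\min(1,y)$, and (B.1) completes the proof. □

*Proof of Theorem 2(ii) for $p\ge2$.* Fix $\lambda=K/\ell$ so that both lemmas apply. No $\Delta_2$-cell in $[0,R)$ is heavy. For $p\ge3$ this holds because $\lambda n\Delta_2^2>1$. For $p=2$ it follows from Lemma 4, because every such cell has $P(I)\gtrsim1/n$.

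Partition $[0,R)$ into maximal heavy cells, of levels $\Delta_0\le\Delta<\Delta_2$, and the remaining $\Delta_0$-cells, which are not heavy. Each cell of level $\Delta$ in this partition has mass at most $4\lambda n\Delta^2$, since either it or its parent is not heavy. At each level $\Delta<\Delta_1$, discard the boundedly many cells meeting $[0,K_0\Delta)$. Their total mass is $O(\lambda n\Delta_1^2)=o(1)$.

Suppose that $N_\Delta$ maximal heavy cells of level $\Delta$ remain. By (B.4), their total probability is at least $c(N_\Delta\Delta)^p$. Lemmas 3 and 4 give

$$(N_\Delta\Delta)^p\lesssim\delta/(n^2\Delta^2).$$

Their mass is therefore $O(\lambda\delta^{1/p}(n\Delta)^{1-2/p})$, and $N_\Delta\ge1$ forces $\Delta^{p+2}\lesssim\delta/n^2$. For $p=2$ there are $O(\ell)$ levels, so the total is $O(\sqrt\delta)=o(1)$. For $p\ge3$ the sum over levels is geometric, and it is at most

$$K\lambda\big(\delta n^{p/2-1}\big)^{2/(p+2)}=\lambda\cdot o(\log n)=o(1).$$

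Among the remaining $\Delta_0$-cells, those that are not steep have total mass $O(\lambda)$. By (B.5), any collection of the steep ones has mass at most

$$\lambda\sqrt n\,\Delta_0^2\Big(\sum1/P(I)\Big)^{1/2}.\tag{B.10}$$

For $p=2$, (B.4) gives $\sum1/P(I)\lesssim\Delta_0^{-2}\log n$. Since $n\Delta_0^2=o(\omega_n)$ and $\ell\sim\log\log n$, the bound (B.10) is $\lambda\cdot o(\log\log n)=o(1)$.

For $p\ge3$, the steep cells meeting $[0,n^{-1/p}]$ have total mass at most $K(n^{-1/p}/\Delta_0)\lambda n\Delta_0^2=O(\lambda)$. The other steep cells satisfy $\sum1/P(I)\lesssim\Delta_0^{-2}n^{1-2/p}$, so (B.10) is $O(\lambda)$ for them as well.

Altogether $\nu([0,R))\to0$, which contradicts (B.2). □

## B.3 The lower bound for $p=1$

Here $nD\to0$ in probability. Fix an integer $r_0\ge4$ and put $m=\nu([r_0-\frac12,r_0+\frac12])$. We claim that, for large $n$, every interval $I\subset[2r_0/n,r_0/2]$ of length $r_0/(4n)$ satisfies $\nu(I)\le16r_0m/n$.

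Suppose that some $I$ violates this. Apply Lemma 2 with $\eta=1/(100n)$, one point $W$ uniform on $[r_0-\frac14,r_0+\frac14]$, and one point $z$ uniform on $-I$. Then $\theta_Z=((W-|z|)/n,0)$. For $|\theta-\theta_Z|\le4\eta$,

$$d(z;\theta)\ge|z|+\frac{r_0}{4n},\qquad d(z;\sigma\theta)\le|z|-\frac{r_0}{4n},$$

so $F_\theta(z)\ge\nu(I)$. Also $|F_\theta(W)|\le\nu([W-2r_0/n,W+2r_0/n])$. This bound has mean at most $8r_0m/n$, so (B.3) holds with probability at least $1/2$, for a constant $Q$ depending on $r_0$. Since $Ef_1^2=O(1)$ and $Ef_2^2=O(n)$, Lemma 2 keeps $P(D>\eta)$ away from zero. This contradiction proves the claim.

Covering by such intervals gives, for large $n$,

$$\nu([2r_0/n,R'])\le64R'm\qquad(1\le R'\le r_0/2).\tag{B.11}$$

For every large integer $M$, some integer $r_0\in(M,2M]$ has $m\le1/M$. As $M$ is arbitrary, (B.11) shows that $\nu([1,R'])\to0$ for each fixed $R'$. Applying (B.11) again with $r_0=4$ gives $\nu([8/n,1])\to0$. Thus the restriction $\nu'$ of $\nu$ to $(8/n,\infty)$ has vanishing mass on bounded sets. By (B.2), $\rho(8/n)\ge\varepsilon/3$ eventually.

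Standardize the sample to $Y_i=(X_i-\bar X)/\sqrt S$. The vector $Y$ is uniform on the sphere $\sum y_i=0$, $\sum y_i^2=n$. Each coordinate has density $O(e^{-y^2/4})$, and the joint density of any fixed number of coordinates converges locally uniformly to the standard normal density. By factorial moments, the points $nY_i$ converge to a homogeneous Poisson process. So with probability bounded below,

$$D\le1/n\qquad\text{and}\qquad10/n<\min_i|Y_i|<20/n.$$

On this event all fitted distances exceed $8/n$. Move the location estimate to the $Y_i$ nearest to zero. This reduces $\sum\min\{\rho(d_i),\rho(8/n)\}$ by at least $\varepsilon/3$. The rest of the loss increases by at most

$$\sum_i\nu'\big(\{r:\ |r-|Y_i||\le25(1+|Y_i|)/n\}\big).$$

The expectation of this sum is at most $K\int(1+r)e^{-r^2/5}d\nu'(r)$, which tends to zero. With positive probability, the total loss therefore decreases strictly while the scatter stays fixed. This contradicts the definition of the S-estimator and completes the proof of Theorem 2. □
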